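\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{hypothesis}{Hypothesis}
\newenvironment{proofof}[1]{\smallskip\noindent{\bf Proof of #1}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\AG}{\mathrm{AltGreedy}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Bounds for Distributed Maximization of\\ Submodular plus Diversity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of $k$ elements that maximize a monotone submodular function plus a sum-sum diversity function. The data is randomly partitioned among machines, and each machine sends one small core-set to a master. Ghadiri and Schmidt gave a $1/31$-approximation in this setting. We determine the optimal factor. It is the root $\alpha=0.4821\ldots$ of $(1+\alpha/\ln(1-\alpha))^2=2-4\alpha$. For every fixed $\eps>0$, we give a polynomial-time $(\alpha-\eps)$-approximation with core-sets of size $O(k)$. Assuming the constant-gap hardness of densest subgraph with perfect completeness, we show that $\alpha+\eps$ is impossible in the value oracle model, even with much larger core-sets. Hence the centralized factor $1/2$ cannot be matched. Our core-sets do contain a $(1/2-\eps)$-approximate solution in expectation, and this is unconditionally optimal. Finally, when each of the $m$ machines may send only $k$ elements, a greedy algorithm achieves $1/4-1/m$.
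\end{abstract}

\section{Introduction}
In feature selection, search and recommendation, one wants a few objects that are useful and that differ from each other. A standard objective for this task is $f=g+D$. Here $g$ is a non-negative monotone submodular function, and $D(S)$ adds up the metric distances between all pairs in $S$. On a single machine, \citet{Borodin} approximate the best set of size $k$ within a factor of $1/2$. For data that is too large for one machine, \citet{GS} partition it at random, compute a core-set of each part, and solve the problem on the union of the core-sets. They prove a factor of $1/31$ in expectation and apply the method to multi-label feature selection. We know of no later improvement for this objective in general metrics.

For each of the two terms alone, two-round distributed algorithms with factors approaching $1/2$ are known \citep{LV,EMZ}. One might therefore expect $1/2$ for the sum. We show that the right answer is slightly smaller. Let $\theta>0$ and $\alpha$ be given by
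\begin{equation}\label{eq:alpha}
\alpha=1-e^{-\theta},\qquad \Big(1-\frac{\alpha}{\theta}\Big)^2=2-4\alpha .
\end{equation}
As $\theta$ grows, the left side of the second equation increases from $0$ to $1$ and the right side decreases from $2$ to $-2$. So the solution is unique. Numerically, $\theta=0.6580\ldots$ and $\alpha=0.4821\ldots$.

The loss comes from the interaction of the two terms. Some optimal elements may look ordinary on their own machines, so they never reach the master. The other optimal elements may have high submodular value but lie near the center of the metric. The master then gives up diversity for each central element it takes, and in polynomial time it recovers only part of their submodular value. The constant $\alpha$ is the value of this trade-off.

\subsection*{Our Contributions}
\begin{itemize}
\item We give an $(\alpha-\eps)$-approximation for every $k\ge2$ and any number of machines (Theorem~\ref{thm:main}). It uses one random partition, duplicates no data, and has core-sets of size $O(k/\eps^5)$. It also runs in one pass over a randomly ordered stream. The best solution inside the union of our core-sets is $(1/2-\eps)$-approximate in expectation. The corresponding bound of \citet{GS} is $1/15.5$.
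\item We prove that both constants are optimal (Theorem~\ref{thm:hard}). The bound $1/2$ is unconditional. The bound $\alpha$ applies to polynomial-time protocols with oracle access to $g$, under a hardness assumption for densest subgraph.
\item With exactly the resources used by \citet{GS}, namely one greedy run and $k$ elements per machine, we obtain $1/4-1/m$ on $m$ machines. In their range $k\ge 10$, we obtain at least $1/12$ for every $m$ (Theorem~\ref{thm:sizek}).
\end{itemize}

Section 2 discusses earlier work and the tools we take from it. Section 3 gives the model and the subroutines. Section 4 states the results and derives the main theorem from four lemmas. The remaining proofs are in the appendices.

\section{Related Work}
We first discuss centralized algorithms, then core-sets, and then hardness.

\subsection*{Diversity Maximization and Submodular Maximization}
The basic metric inequality in the analysis of sum-sum diversity goes back to \citet{RRT}. Local search for diversity was analyzed by \citet{AMT}. For $g+D$, \citet{Borodin} analyzed both greedy and local search, and \citet{ZM} recently gave faster and private versions. Our machines run a local search in which the weight of $D$ depends on the size of the solution.

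Our master runs the continuous greedy algorithm of \citet{CCPV}, stopped early. It uses the time-dependent weight on the submodular term that \citet{Feldman} introduced for submodular plus linear objectives. Continuous greedy was applied to diversity functions by \citet{GSS}.

\subsection*{Composable Core-sets}
Composable core-sets for diversity were introduced by \citet{IMMM} and improved by \citet{AFZ}. With a random partition and $g=0$, \citet{ZGMZ} obtained the factor $1/4$, and \citet{EMZ} announced a factor that is asymptotically $1/2$. More accurate core-sets for diversity exist in metrics of bounded doubling dimension \citep{CPPU}.

Randomized composable core-sets are due to \citet{MZ}. For $D=0$, they obtained $0.27$ with core-sets of size $k$, and \citet{BENW15} obtained $(1-1/e)/2$. With core-sets of size $O(k)$ and duplicated data, \citet{MZ} reached $0.545$. Building on \citet{KMVV}, \citet{LV} reached $1/2-\eps$ in two rounds by filtering the data against a solution computed on a shared sample. These results do not cover the sum $g+D$, for which the closest work is \citet{GS}.

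We also filter against a sample, but our machines do not share one. We make up for this with consistent tie-breaking and independent repetitions, in the manner of \citet{MZ} and \citet{BENW15,BENW16}. The count of surviving elements is the sampling lemma of \citet{GW}. The new steps are an upper bound on the optimum in terms of a weighted local optimum, the choice of how much of that local optimum to keep, and the matching hard instance.

\subsection*{Hardness of Approximation}
The centralized factor $1/2$ is optimal under the planted clique conjecture, by a reduction from densest subgraph \citep{Borodin}. We use the following form of the hardness of densest subgraph.

\begin{hypothesis}\label{hyp}
For every constant $\delta>0$, no bounded-error randomized polynomial-time algorithm, given a graph and an integer $b$, distinguishes the case that the graph has a clique of size $b$ from the case that every $b$ vertices span at most $\delta\binom b2$ edges.
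\end{hypothesis}

This follows from the planted clique conjecture \citep{AAMMW}. By the deterministic reduction of \citet{Manurangsi}, it also follows from a worst-case assumption: for no $\gamma>0$ can a randomized algorithm decide 3SAT on $N$ variables in time $2^{N^{1-\gamma}}$. Our reduction combines such a graph with a submodular function that hides a set, of the kind used by \citet{NW}.

\section{Problem Formulation}
Let $U$ be a set of $n$ elements with a metric $d$. Let $g:2^U\to\mathbb{R}$ be non-negative, monotone and submodular. Both are given by oracles. Write
\[
D(S)=\sum_{\{u,v\}\subseteq S}d(u,v),\qquad d(X,Y)=\sum_{u\in X}\sum_{v\in Y}d(u,v),\qquad g(X\mid S)=g(S\cup X)-g(S).
\]
We identify an element with its singleton. Given $2\le k\le n$, the goal is to maximize $f(S)=g(S)+D(S)$ subject to $|S|=k$. Let $\OPT(T)$ be a best $k$-subset of $T$, and fix $O=\OPT(U)$.

\begin{definition}
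In a \emph{core-set protocol}, each element is sent independently to a uniformly random one of $m=m(n,k)$ machines. Machine $i$ receives a set $T^i$ and queries the oracles only within $T^i$. It sends a set $S^i\subseteq T^i$ to the master, possibly with other information. The master queries the oracles only within $W=\bigcup_i S^i$ and returns a $k$-subset of $W$.

The protocol is \emph{compressing} if there is a constant $c\in(0,1]$ such that, for all large $n$ and all $k\le n^c$, it has $m\ge n^c$ and always $|W|\le n^{1-c}$.
\end{definition}

The usual choice is $m=\lceil\sqrt{n/k}\rceil$, and then core-sets of size polynomial in $k$ give a compressing protocol. A protocol can be run on a randomly ordered stream by cutting the stream into $m$ blocks with multinomial lengths. Only the current block and the earlier messages are stored. With core-sets of size $O(k)$, this is $O(\sqrt{nk})$ elements with high probability.

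We use two standard facts throughout. They are proved in Appendix A.

\begin{lemma}\label{lem:basic}
Let $B=\{u_1,\ldots,u_b\}\subseteq U$ with $b\ge 1$.
\begin{enumerate}
\item[(i)] $D(B)\le (b-1)\,d(v,B)$ for every $v\in U$.
\item[(ii)] For every $S\subseteq U$ and every random subset $Y$ of $B$,
\[
\E[g(Y\mid S)]\ge\sum_{i=1}^b\Pr[u_i\in Y]\;g(u_i\mid S\cup\{u_1,\ldots,u_{i-1}\}).
\]
If all these probabilities are at least $p$, then $\E[g(Y\mid S)]\ge p\,g(B\mid S)$ and $\E[g(Y)]\ge p\,g(B)$.
\end{enumerate}
\end{lemma}

Fix an order on $U$. All ties are broken by this order, and pairs are ordered lexicographically. The procedure $\AG(P,j,\lambda)$ starts with $S=\varnothing$. For $\min\{j,|P|\}$ steps, it adds the element $u\in P\setminus S$ that maximizes $\frac12 g(u\mid S)+\lambda\, d(u,S)$. We use the following theorem of \citet{Borodin}: if $\lambda\ge0$ and $|P|\ge j$, then the output $S$ satisfies
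\begin{equation}\label{eq:borodin}
g(S)+\lambda D(S)\ \ge\ \tfrac12\max_{Y\subseteq P,\ |Y|=j}\{g(Y)+\lambda D(Y)\}.
\end{equation}
They assume $g(\varnothing)=0$, and the general case follows by subtracting $g(\varnothing)$.

Fix an integer $L\ge10$ and let $\eps=1/L$. Define
\[
J=\big\{\min\{k,\lfloor(1+\eps)^i\rfloor\}: i=0,1,2,\ldots\big\}\setminus\{1\},\qquad \phi_j(S)=g(S)+\frac{k-1}{j-1}D(S).
\]
For every integer $j_0\in[2,k]$, there is $j\in J$ with $j_0\le j\le(1+\eps)j_0$. In particular $k\in J$. For each $j\in J$, Algorithm~\ref{alg:anchors} computes an approximate local optimum $A_j(P)$ of $\phi_j$, which we call an \emph{anchor}. It also records the \emph{trace} $\Tr(P)$, which consists of all elements that it ever selected. Note that $\Tr(P)=P$ when $|P|\le k$.

\begin{algorithm}[ht]
\caption{Anchors}\label{alg:anchors}
\KwIn{A set $P\subseteq U$.}
\KwOut{The trace $\Tr(P)$ and, if $|P|\ge k$, anchors $A_j(P)$ of size $j$ for $j\in J$.}
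\lIf{$|P|<k$}{return $\Tr(P)=P$}
\ForAll{$j\in J$}{
$A\leftarrow\AG(P,j,\frac{k-1}{j-1})$\;
\While{some $(u,v)\in(P\setminus A)\times A$ has $\phi_j(A-v+u)>(1+\eps/j)\,\phi_j(A)$}{
$A\leftarrow A-v+u$ for the first such pair\;}
$A_j(P)\leftarrow A$\;}
$\Tr(P)\leftarrow$ the set of elements that belonged to $A$ at any time\;
\end{algorithm}

For $y\in[0,1]^U$, let $R(y)$ contain each $u$ independently with probability $y_u$. The multilinear extensions of $g$, $D$ and $f$ are
\[
G(y)=\E[g(R(y))],\qquad \mathcal D(y)=\sum_{\{u,v\}}d(u,v)y_uy_v,\qquad F=G+\mathcal D .
\]
Algorithm~\ref{alg:extend} spreads mass $r$ evenly over an anchor, adds the remaining mass $k-r$ by continuous greedy, and rounds the result. We treat arithmetic with real parameters as exact.

\begin{algorithm}[ht]
\caption{Extend}\label{alg:extend}
\KwIn{Sets $A\subseteq W$, an integer $0\le b\le\min\{k,|W\setminus A|\}$, and reals $r\in[0,|A|]$ and $t\in[0,1]$ with $r+tb=k$.}
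\KwOut{A $k$-subset of $W$.}
$N\leftarrow 2k^2L$, \ $\delta\leftarrow t/N$, \ $y^0\leftarrow\frac{r}{|A|}\one_A$\;
\For{$i=0,\ldots,N-1$}{
For each $u\in W\setminus A$, estimate $\omega_i(u)=(1-\delta)^{N-i-1}\partial_uG(y^i)+\partial_u\mathcal D(y^i)$, replacing $\partial_uG(y^i)$ by the mean of $4L^2|W|^2$ independent samples of $g(u\mid R(y^i)\setminus\{u\})$\;
$B_i\leftarrow$ the $b$ elements of $W\setminus A$ with the largest estimates\;
$y^{i+1}\leftarrow y^i+\delta\one_{B_i}$\;}
Draw $R=R(y^N)$. If $|R|>k$, return a uniformly random $k$-subset of $R$. Otherwise pad $R$ to size $k$ with elements of $W$ and return it\;
\end{algorithm}

\section{Theoretical Results}
Our protocol is Algorithm~\ref{alg:main}. Each machine splits its data into $L$ pieces and keeps the elements that would affect the local search on at least one piece.

\begin{definition}
An element $u$ \emph{enters} a set $P$ if $u\in\Tr(P\cup\{u\})$.
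\end{definition}

\begin{algorithm}[ht]
\caption{Distributed Anchor and Extend}\label{alg:main}
\KwIn{The set $U$ and integers $k$, $m$, $L$.}
\KwOut{A $k$-subset of $U$.}
Send each element to a uniformly random machine, forming $T^1,\ldots,T^m$\;
\ForAll{machines $i$}{
Put each element of $T^i$ independently into a uniformly random one of the pieces $P^{i,1},\ldots,P^{i,L}$\;
$C^i\leftarrow\{u\in T^i: u\text{ enters at least one of }P^{i,1},\ldots,P^{i,L}\}$\;
Send a set $S^i$ with $\Tr(P^{i,1})\subseteq S^i\subseteq C^i$ and $|S^i|=\min\{|C^i|,2kL^5\}$\;}
Machine $1$ also names the anchors of $P^*=P^{1,1}$, if they exist. The master sets $W\leftarrow\bigcup_iS^i$\;
\lIf{$k\le(L+1)^2$}{return $\OPT(W)$, found by enumeration}
Make $\AG(W,k,1)$ a candidate\;
\If{$P^*$ has anchors}{
\For{$b=0,\ldots,k-1$}{
$r\leftarrow\min\{k-\theta b,\sqrt{k(k-b)}\}$ and $t\leftarrow(k-r)/b$, with $t\leftarrow1$ if $b=0$\;
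$A\leftarrow A_j(P^*)$ for the least $j\in J$ with $j\ge r$\;
\lIf{$|W\setminus A|\ge b$}{make $\mathrm{Extend}(A,W,b,r,t)$ a candidate}}}
Return the best candidate\;
\end{algorithm}

Since $k-b\le r\le k-\theta b$, we always have $\theta\le t\le1$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $m\ge1$ and $\eps=1/L\le 1/10$. Algorithm~\ref{alg:main} sends at most $2k/\eps^5$ elements per machine and runs in polynomial time for fixed $\eps$. Moreover:
\begin{enumerate}
\item[(a)] $\E[f(\OPT(W))]\ge(\frac12-4\eps)f(O)$.
\item[(b)] Its output $S$ satisfies $\E[f(S)]\ge(\alpha-7\eps)f(O)$, where $\alpha=0.4821\ldots$ is defined by \eqref{eq:alpha}.
\end{enumerate}
\end{theorem}

The proof rests on four lemmas, which are proved in Appendix B. To state them, define
\[
O_1=\{o\in O\setminus P^*: o\text{ does not enter }P^*\},\qquad
O_2=\{o\in (O\cap W)\setminus P^*: o\text{ enters }P^*\},
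\]
and $O'=O_1\cup O_2$. The anchors of $P^*$ will bound the value of $O_1$, and the master holds $O_2$. The first lemma shows that the rest of $O$ matters little.

\begin{lemma}\label{lem:lost}
Algorithm~\ref{alg:anchors} makes at most $jL$ swaps for each $j$, and $|\Tr(P)|\le(L+1)(L+2)k$. In Algorithm~\ref{alg:main}, we always have $|W|\ge k$, and $\E[f(O')]\ge(1-6\eps)f(O)$.
\end{lemma}

In the next three lemmas, the pieces and $W$ are fixed, and we assume $O_1\ne\varnothing$. Then $|P^*|\ge k$, because every element enters a smaller set. So $P^*$ has anchors. They lie in $W$ and are disjoint from $O'$. Put $b=|O_2|$ and $a=k-b$, so that $a\ge|O_1|\ge1$. For $j\in J$ and $A=A_j(P^*)$, put
\begin{gather}
\rho=\frac{D(A)}{\binom j2},\qquad X=\frac{d(O_2,A)}{j},\notag\\
\Lambda_j=\Big(1+\frac aj\Big)g(A)+g(O_2\mid A)+a(k-1)\rho+aX+D(O_2).\label{eq:Lambda}
\end{gather}
The quantity $\Lambda_j$ involves only elements held by the master. It is nevertheless an approximate upper bound on $f(O')$.

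\begin{lemma}\label{lem:cert}
$f(O')\le(1+\eps)\Lambda_j$ for every $j\in J$.
\end{lemma}

The last two lemmas show how much of this bound the master can collect, first with unlimited time and then in polynomial time.

\begin{lemma}\label{lem:half}
There is $j\in J$ with $f(\OPT(W))\ge\dfrac{\Lambda_j}{2(1+\eps)}$.
\end{lemma}

\begin{lemma}\label{lem:alpha}
Let $k>(L+1)^2$. In the iteration $b=|O_2|$, Algorithm~\ref{alg:main} chooses some $j\in J$ and produces a candidate $Y$ with $\E[f(Y)]\ge(1-2\eps)\alpha\Lambda_j-2\eps f(O)$.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:lost}, the sets $S^i$ are well defined and are computed in polynomial time. Enumeration is used only when $k$ is bounded in terms of $\eps$.

Fix the pieces and $W$. If $O_1=\varnothing$, then $O'\subseteq W$. Hence $f(\OPT(W))\ge f(O')$, and $f(S)\ge f(O')/2$ by \eqref{eq:borodin}. If $O_1\ne\varnothing$, then Lemmas~\ref{lem:cert}--\ref{lem:alpha} apply. In both cases,
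\[
f(\OPT(W))\ge\frac{f(O')}{2(1+\eps)^2},
\]
and, when $k>(L+1)^2$, the expectation over the master's random choices satisfies
\[
\E[f(S)]\ge\frac{1-2\eps}{1+\eps}\,\alpha f(O')-2\eps f(O).
\]
Now average over the pieces and use Lemma~\ref{lem:lost}. The first bound gives $\frac12(1-8\eps)f(O)$, which is (a). The second gives $(\alpha(1-9\eps)-2\eps)f(O)$, which proves (b) for $k>(L+1)^2$. For smaller $k$ the output is $\OPT(W)$, so (b) follows from (a).
\end{proofof}

Neither constant in Theorem~\ref{thm:main} can be increased. We prove this in Appendix C.

\begin{theorem}\label{thm:hard}
Fix a compressing core-set protocol and any constant $\eps>0$.
\begin{enumerate}
\item[(a)] For every $k\ge2$, there is an instance with $\E[f(\OPT(W))]\le(\frac12+\eps)f(O)$.
\item[(b)] If the protocol runs in polynomial time and Hypothesis~\ref{hyp} holds, then there is an instance on which its output $S$ satisfies $\E[f(S)]<(\alpha+\eps)f(O)$.
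\end{enumerate}
\end{theorem}

The core-sets in Theorem~\ref{thm:main} have size linear in $k$, but the constant is large. Our last result, proved in Appendix D, keeps the core-set size and the running time of \citet{GS}.

\begin{theorem}\label{thm:sizek}
Let machine $i$ send $S^i=\AG(T^i,k,1)$. Let the master return the better of $\AG(W,k,1)$ and $S^1$, padded to size $k$ if necessary. For every $k\ge2$, the output $S$ satisfies $\E[f(S)]\ge(\frac14-\frac1m)f(O)$. If $k\ge10$, then also $\E[f(S)]\ge\frac1{12}f(O)$ for every $m\ge1$.
\end{theorem}

\section{Conclusion}
We raised the approximation factor of core-set protocols for submodular plus diversity functions from $1/31$ to $\alpha-\eps$, with $\alpha=0.4821\ldots$, and showed that $\alpha$ is optimal under Hypothesis~\ref{hyp}. With unlimited time at the master, the optimal factor is $1/2$. The guarantees apply in particular to the feature selection objective of \citet{GS}, although we have not tested the algorithms empirically. We did not optimize the dependence of the core-set size on $\eps$. The best factor for core-sets of size exactly $k$ remains open.

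\begin{thebibliography}{99}\small
\bibitem[Abbassi et~al.(2013)]{AMT} Z.~Abbassi, V.~Mirrokni, and M.~Thakur. Diversity maximization under matroid constraints. In \emph{KDD}, 2013.
\bibitem[Aghamolaei et~al.(2015)]{AFZ} S.~Aghamolaei, M.~Farhadi, and H.~Zarrabi-Zadeh. Diversity maximization via composable coresets. In \emph{CCCG}, 2015.
\bibitem[Alon et~al.(2011)]{AAMMW} N.~Alon, S.~Arora, R.~Manokaran, D.~Moshkovitz, and O.~Weinstein. Inapproximability of densest $\kappa$-subgraph from average case hardness. Manuscript, 2011.
\bibitem[Barbosa et~al.(2015)]{BENW15} R.~Barbosa, A.~Ene, H.~L. Nguyen, and J.~Ward. The power of randomization: Distributed submodular maximization on massive datasets. In \emph{ICML}, 2015.
\bibitem[Barbosa et~al.(2016)]{BENW16} R.~Barbosa, A.~Ene, H.~L. Nguyen, and J.~Ward. A new framework for distributed submodular maximization. In \emph{FOCS}, 2016.
\bibitem[Borodin et~al.(2017)]{Borodin} A.~Borodin, A.~Jain, H.~C. Lee, and Y.~Ye. Max-sum diversification, monotone submodular functions, and dynamic updates. \emph{ACM Transactions on Algorithms}, 2017.
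\bibitem[Calinescu et~al.(2011)]{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 2011.
\bibitem[Ceccarello et~al.(2017)]{CPPU} M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. \emph{PVLDB}, 2017.
\bibitem[Epasto et~al.(2019)]{EMZ} A.~Epasto, V.~Mirrokni, and M.~Zadimoghaddam. Scalable diversity maximization via small-size composable core-sets (brief announcement). In \emph{SPAA}, 2019.
\bibitem[Feldman(2021)]{Feldman} M.~Feldman. Guess free maximization of submodular and linear sums. \emph{Algorithmica}, 2021.
\bibitem[G\"artner and Welzl(2001)]{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 2001.
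\bibitem[Ghadiri et~al.(2021)]{GSS} M.~Ghadiri, R.~Santiago, and B.~Shepherd. Beyond submodular maximization via one-sided smoothness. In \emph{SODA}, 2021.
\bibitem[Ghadiri and Schmidt(2019)]{GS} M.~Ghadiri and M.~Schmidt. Distributed maximization of submodular plus diversity functions for multi-label feature selection on huge datasets. In \emph{AISTATS}, 2019. arXiv:1903.08351.
\bibitem[Indyk et~al.(2014)]{IMMM} P.~Indyk, S.~Mahabadi, M.~Mahdian, and V.~Mirrokni. Composable core-sets for diversity and coverage maximization. In \emph{PODS}, 2014.
\bibitem[Kumar et~al.(2015)]{KMVV} R.~Kumar, B.~Moseley, S.~Vassilvitskii, and A.~Vattani. Fast greedy algorithms in MapReduce and streaming. \emph{ACM Transactions on Parallel Computing}, 2015.
\bibitem[Liu and Vondr\'ak(2019)]{LV} P.~Liu and J.~Vondr\'ak. Submodular optimization in the MapReduce model. In \emph{SOSA}, 2019.
\bibitem[Manurangsi(2026)]{Manurangsi} P.~Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.
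\bibitem[Mirrokni and Zadimoghaddam(2015)]{MZ} V.~Mirrokni and M.~Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In \emph{STOC}, 2015.
\bibitem[Nemhauser and Wolsey(1978)]{NW} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 1978.
\bibitem[Ravi et~al.(1994)]{RRT} S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi. Heuristic and special case algorithms for dispersion problems. \emph{Operations Research}, 1994.
\bibitem[Zadeh et~al.(2017)]{ZGMZ} S.~A. Zadeh, M.~Ghadiri, V.~Mirrokni, and M.~Zadimoghaddam. Scalable feature selection via distributed diversity maximization. In \emph{AAAI}, 2017.
\bibitem[Zadicario and Milo(2026)]{ZM} R.~Zadicario and T.~Milo. Fast and private max-sum diversification. arXiv:2607.17196, 2026.
\end{thebibliography}

\appendix
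\section*{Appendix A}

\begin{proofof}{Lemma~\ref{lem:basic}.}
For (i), add the inequalities $d(u,u')\le d(u,v)+d(v,u')$ over all pairs in $B$. For (ii), insert the elements of $Y$ into $S$ in the order of their indices. By submodularity, the gain of $u_i$ is at least $g(u_i\mid S\cup\{u_1,\ldots,u_{i-1}\})$. These $b$ lower bounds are non-negative and add up to $g(B\mid S)$. The last assertion follows by taking $S=\varnothing$ and using $g(\varnothing)\ge0$.
\end{proofof}

\section*{Appendix B}
We prove the four lemmas behind Theorem~\ref{thm:main}. Only the first uses the randomness of the partition.

\begin{proofof}{Lemma~\ref{lem:lost}.}
By \eqref{eq:borodin}, the local search for $\phi_j$ starts at half of the maximum or more. Each swap multiplies $\phi_j$ by more than $1+\eps/j$, and $(1+\eps/j)^{jL}\ge2$. So there are at most $jL$ swaps. Also $\sum_{j\in J}j\le k+k\sum_{i\ge0}(1+\eps)^{-i}=(L+2)k$. This gives $|\Tr(P)|\le(L+1)(L+2)k$.

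If $|P^{i,1}|\ge k$, then $C^i$ contains $A_k(P^{i,1})$. Otherwise $C^i=T^i$. Hence $|S^i|\ge\min\{k,|T^i|\}$ for all $i$, and so $|W|\ge k$.

Each element lies independently in a uniformly random one of the $mL$ pieces. Fix $o\in O$ and let $i$ be its machine. If $o\notin O'$, then one of the following events occurs:
\begin{enumerate}
\item[(1)] $o\in P^*$;
\item[(2)] $|C^i|>2kL^5$;
\item[(3)] $o$ enters $P^*$ but enters none of $P^{i,1},\ldots,P^{i,L}$.
\end{enumerate}
Event (1) has probability $1/(mL)\le\eps$. For the other two, condition on which piece receives $o$.

Let $P$ be one of the $L$ pieces of machine $i$, and let $u\ne o$. Whether $u$ enters $P$ depends only on $P\setminus\{u\}$, so it is independent of where $u$ is placed. Therefore
\[
\Pr[u\in T^i,\ u\text{ enters }P]=L\Pr[u\in P,\ u\text{ enters }P]=L\Pr[u\in\Tr(P)].
\]
Summing over $u$ and $P$ gives $\E|C^i|\le1+L^2(L+1)(L+2)k\le2kL^4$. By Markov's inequality, event (2) has probability at most $\eps$.

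Event (3) is impossible if $i=1$. If $i\ne1$, then the $L+1$ sets $P^*\setminus\{o\},P^{i,1}\setminus\{o\},\ldots,P^{i,L}\setminus\{o\}$ are exchangeable. For each of them, consider the event that $o$ enters this set and none of the other $L$. These $L+1$ events are disjoint and equally likely. So event (3) has probability at most $1/(L+1)\le\eps$.

Thus each element of $O$ is in $O'$ with probability at least $1-3\eps$, and each pair is in $O'$ with probability at least $1-6\eps$. The result follows from Lemma~\ref{lem:basic}(ii) for $g$ and from linearity of expectation for $D$.
\end{proofof}

The weight $\frac{k-1}{j-1}$ in $\phi_j$ is chosen for the next proof. With this weight, local optimality controls exactly the combination of marginal value and distance that an element contributes to a set of size $k$.

\begin{proofof}{Lemma~\ref{lem:cert}.}
Let $o\in O_1$. Algorithm~\ref{alg:anchors} never selects $o$ on input $P^*\cup\{o\}$. Deleting an element that is never selected changes neither a greedy choice nor the first improving pair. By induction on the steps, the runs on $P^*\cup\{o\}$ and on $P^*$ coincide. The stopping condition of the former gives
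\[
\sum_{v\in A}\big(\phi_j(A-v+o)-\phi_j(A)\big)\le\eps\,\phi_j(A)\le\eps\big(g(A)+j(k-1)\rho\big).
\]
By submodularity,
\[
\sum_{v\in A}\big(g(A-v+o)-g(A)\big)=\sum_{v\in A}\big(g(o\mid A-v)-g(v\mid A-v)\big)\ge j\,g(o\mid A)-g(A).
\]
For the diversity term,
\[
\sum_{v\in A}\big(D(A-v+o)-D(A)\big)=(j-1)d(o,A)-2D(A)=(j-1)\big(d(o,A)-j\rho\big).
\]
Write $\bar d(u)=d(u,A)/j$. Combining the three displays and dividing by $j$ yields
\begin{equation}\label{eq:local}
g(o\mid A)+(k-1)\bar d(o)\le(1+\eps)\Big(\frac{g(A)}j+(k-1)\rho\Big).
\end{equation}

Averaging the triangle inequality over $A$ gives $d(u,v)\le\bar d(u)+\bar d(v)$. Apply this to each pair in $O'$ that meets $O_1$. An element of $O_1$ is in at most $k-1$ such pairs, and an element of $O_2$ is in at most $a$. Since $\sum_{o\in O_2}\bar d(o)=X$, we get
\[
D(O')\le(k-1)\sum_{o\in O_1}\bar d(o)+aX+D(O_2).
\]
By monotonicity and submodularity,
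\[
g(O')\le g(A)+g(O_2\mid A)+\sum_{o\in O_1}g(o\mid A).
\]
Add these two bounds, and apply \eqref{eq:local} to the at most $a$ elements of $O_1$.
\end{proofof}

For the remaining two lemmas we need a relation between the metric terms of $\Lambda_j$. Let $b\ge1$. Apply Lemma~\ref{lem:basic}(i) to the set $A$ and sum over $v\in O_2$. Then apply it to the set $O_2$ and average over $v\in A$. This gives
\begin{equation}\label{eq:box}
0\le\rho\le\frac{2X}b,\qquad 0\le D(O_2)\le(b-1)X .
\end{equation}

\begin{proofof}{Lemma~\ref{lem:half}.}
If $b=0$, then $f(A_k(P^*))=\Lambda_k/2$. So let $b\ge1$. Let $j_0$ be the least positive integer with $j_0(j_0-1)\ge a(k-1)$. As $1\le a<k$, we have $a+1\le j_0\le k$. Choose $j\in J$ with $j_0\le j\le(1+\eps)j_0$, and let $A=A_j(P^*)$.

Let $r\in\{j_0-1,j_0\}$ be random with $\E[r(r-1)]=a(k-1)$, and let $s=k-r$. Then $0\le s\le b$. Given $r$, let $Y$ be the union of a uniform $r$-subset of $A$ and an independent uniform $s$-subset of $O_2$. This is a $k$-subset of $W$. Since $\binom r2+rs+\binom s2=\binom k2$,
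\begin{equation}\label{eq:pairs}
\E\Big[rs+\binom s2\Big]=\frac{b(k-1)}2 .
\end{equation}

We first bound the diversity. Let $\mu=\E[\binom s2]/(b(b-1))$ if $b\ge2$, and let $\mu=0$ if $b=1$. Then $0\le\mu\le\frac12$, and \eqref{eq:pairs} gives $\E[rs]/b=\frac a2+(\frac12-\mu)(b-1)$. Using \eqref{eq:box},
\begin{align*}
\E[D(Y)]&=\frac{a(k-1)}2\rho+\frac{\E[rs]}bX+2\mu D(O_2)\\
&\ge\frac{a(k-1)}2\rho+\frac a2X+\Big(\frac12+\mu\Big)D(O_2)\ \ge\ \frac12\big(a(k-1)\rho+aX+D(O_2)\big).
\end{align*}

Next, $g(Y)\ge g(Y\cap A)+g(Y\cap O_2\mid A)$. So Lemma~\ref{lem:basic}(ii) gives
\[
\E[g(Y)]\ge\frac{\E[r]}j\,g(A)+\frac{\E[s]}b\,g(O_2\mid A).
\]
We have $rs+\binom s2\le s(k-1)$, so $\E[s]\ge b/2$ by \eqref{eq:pairs}. We also have $2\E[r]\ge j_0+a$. Indeed, if $j_0\ge a+2$, this follows from $r\ge j_0-1$. If $j_0=a+1$, then the equation defining $r$ gives $\Pr[r=j_0]=b/2\ge\frac12$. Hence
\[
\frac{\E[r]}j\ge\frac{j_0+a}{2j}\ge\frac{1+a/j}{2(1+\eps)} .
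\]
Comparing with \eqref{eq:Lambda}, we obtain $\E[f(Y)]\ge\Lambda_j/(2(1+\eps))$.
\end{proofof}

Lemma~\ref{lem:alpha} follows from two claims. The first is the guarantee of Algorithm~\ref{alg:extend}. The second is the inequality that determines $\alpha$.

\begin{claim}\label{cl:extend}
For every $B\subseteq W\setminus A$ with $|B|=b$, the output $Y$ of $\mathrm{Extend}(A,W,b,r,t)$ satisfies
\[
\E[f(Y)]\ge F(y^0)+(1-e^{-t})\,g(B\mid A)+\frac{tr}{|A|}\,d(A,B)+\frac{t^2}2D(B)-2\eps f(O),
\]
provided that $k>(L+1)^2$.
\end{claim}

\begin{claim}\label{cl:corners}
For $b=|O_2|$ and the values $r,t,j$ chosen in Algorithm~\ref{alg:main},
\[
\frac{r^2}2\rho+trX+\frac{t^2}2D(O_2)\ \ge\ \alpha\big(ak\rho+aX+D(O_2)\big).
\]
\end{claim}

\begin{proofof}{Lemma~\ref{lem:alpha}.}
Since $O_2\subseteq W\setminus A$, the iteration produces a candidate. As $a\ge1$ and $(1-\theta)k\ge\sqrt k$, we have $j\ge r\ge\sqrt k>1/\eps$. Hence $j\le(1+\eps)\lceil r\rceil\le(1+\eps)^2r$. By Lemma~\ref{lem:basic}(ii),
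\[
F(y^0)\ge\frac rj\,g(A)+\Big(1-\frac1j\Big)\frac{r^2}2\rho\ge(1-2\eps)\Big(g(A)+\frac{r^2}2\rho\Big).
\]
From $j\ge r\ge a$ and $\alpha<\frac12$, we get $g(A)\ge\alpha(1+a/j)g(A)$. From $t\ge\theta$, we get $1-e^{-t}\ge\alpha$. Now apply Claim~\ref{cl:extend} with $B=O_2$, bound the metric terms by Claim~\ref{cl:corners}, and compare with \eqref{eq:Lambda}.
\end{proofof}

It remains to prove the two claims.

\begin{proofof}{Claim~\ref{cl:extend}.}
Since $t\le1$, each $y^i$ lies in $[0,1]^U$ and is supported on $W$. The coordinates of $y^N$ add up to $k$. Put $\Gamma=G(y^0)+g(B\mid A)$ and $\ell=\frac r{|A|}d(A,B)$. We first show that
\begin{equation}\label{eq:frac}
\E[F(y^N)]\ge F(y^0)+(1-e^{-t})g(B\mid A)+t\ell+\frac{t^2}2D(B)-\eps f(O).
\end{equation}
This is trivial for $b=0$, so let $b\ge1$. Monotonicity, submodularity and $y^i\ge y^0$ give
\begin{equation}\label{eq:gradG}
\sum_{u\in B}\partial_uG(y^i)\ge\E[g(R(y^i)\cup B)]-G(y^i)\ge\E[g(R(y^0)\cup B)]-G(y^i)\ge\Gamma-G(y^i).
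\end{equation}
Here the expectations are over $R(\cdot)$ only, and the last step uses $R(y^0)\subseteq A$. The vector $y^i-y^0$ has total mass $i\delta b$, and $d(v,B)\ge D(B)/b$ for every $v$ by Lemma~\ref{lem:basic}(i). Hence
\begin{equation}\label{eq:gradD}
\sum_{u\in B}\partial_u\mathcal D(y^i)=\sum_vy^i_v\,d(v,B)\ge\ell+i\delta D(B).
\end{equation}

Every marginal value of an element under $g$ lies in $[0,f(O)]$. So every second partial derivative of $G$ is at least $-f(O)$, while those of $\mathcal D$ are non-negative. By Taylor's formula,
\[
G(y^{i+1})-G(y^i)\ge\delta\sum_{u\in B_i}\partial_uG(y^i)-\frac{\delta^2k^2}2f(O),\qquad
\mathcal D(y^{i+1})-\mathcal D(y^i)\ge\delta\sum_{u\in B_i}\partial_u\mathcal D(y^i).
\]
Let $\xi_i$ be the sum of the absolute errors of all estimates in step $i$. Given $y^i$, each estimate is unbiased and has standard deviation at most $f(O)/(2L|W|)$. So $\E[\xi_i]\le\eps f(O)/2$. By the choice of $B_i$, we have $\sum_{u\in B_i}\omega_i(u)\ge\sum_{u\in B}\omega_i(u)-\xi_i$.

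Let $\Phi_i=(1-\delta)^{N-i}(G(y^i)-\Gamma)+\mathcal D(y^i)$. The Taylor bounds, followed by \eqref{eq:gradG} and \eqref{eq:gradD}, give
\begin{align*}
\Phi_{i+1}-\Phi_i&\ge\delta\Big(\sum_{u\in B_i}\omega_i(u)-(1-\delta)^{N-i-1}\big(\Gamma-G(y^i)\big)\Big)-\frac{\delta^2k^2}2f(O)\\
&\ge\delta\big(\ell+i\delta D(B)-\xi_i\big)-\frac{\delta^2k^2}2f(O).
\end{align*}
Sum over $i$ and use $D(B)\le f(O)$ and $N\delta=t\le1$. We get
\[
\E[\Phi_N]-\Phi_0\ge t\ell+\frac{t^2}2D(B)-\Big(\frac1{2N}+\frac\eps2+\frac{k^2}{2N}\Big)f(O)\ge t\ell+\frac{t^2}2D(B)-\eps f(O).
\]
Since $\Phi_N=F(y^N)-\Gamma$ and $\Phi_0\ge\mathcal D(y^0)-e^{-t}g(B\mid A)$, inequality \eqref{eq:frac} follows.

We now bound the loss in rounding. Fix $y^N$ and let $\zeta=|R|-k$. It has mean $0$ and variance at most $k$, so $\E[\max\{\zeta,0\}]=\frac12\E|\zeta|\le\sqrt k/2$. If $\zeta\le0$, then $f(Y)\ge f(R)$. If $\zeta>0$, then each element and each pair of $R$ is kept with probability at least $p=\frac{k(k-1)}{|R|(|R|-1)}$. In that case $p f(R)\le\E[f(Y)\mid R]\le f(O)$, and so
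\[
f(R)-\E[f(Y)\mid R]\le\Big(\frac1p-1\Big)f(O)=\frac{(2k-1)\zeta+\zeta^2}{k(k-1)}f(O).
\]
The expected loss is therefore at most $\frac{k\sqrt k+k}{k(k-1)}f(O)=\frac{f(O)}{\sqrt k-1}\le\eps f(O)$. As $\E[f(R)]=F(y^N)$, the claim follows.
\end{proofof}

\begin{proofof}{Claim~\ref{cl:corners}.}
If $b=0$, then $r=a=k$ and $X=D(O_2)=0$, and the claim follows from $\alpha<\frac12$. Let $b\ge1$. By \eqref{eq:box}, the point $(\rho,D(O_2))$ lies in the rectangle $[0,2X/b]\times[0,bX]$, and we may assume $X>0$. For fixed $X$ the inequality is affine in this point, so it suffices to check the four corners. Put
\[
z=\frac bk,\qquad w=\frac rk=\min\{1-\theta z,\sqrt{1-z}\},
\]
so that $tb=k(1-w)$. After multiplication by $b/(Xk^2)$, the corners give the following inequalities.
\begin{align}
(0,0):&& w(1-w)&\ge\alpha z(1-z),\label{c1}\\
(0,bX):&& \tfrac12(1-w^2)&\ge\alpha z,\label{c2}\\
(2X/b,0):&& w&\ge\alpha(1-z)(2+z),\label{c3}\\
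(2X/b,bX):&& \tfrac12(1+w^2)&\ge\alpha(2-z).\label{c4}
\end{align}
Inequality \eqref{c1} holds because $w\ge1-z$ and $1-w\ge\theta z\ge\alpha z$. Inequality \eqref{c2} holds because $w^2\le1-z$.

Suppose that $w=\sqrt{1-z}$. Then \eqref{c4} follows from $\alpha<\frac12$. So does \eqref{c3}, because
\[
2w-(1-z)(2+z)=2w-w^2(3-w^2)=w(1-w)^2(2+w)\ge0 .
\]

Suppose instead that $w=1-\theta z$. By \eqref{eq:alpha},
\begin{equation}\label{eq:square}
\frac{1+(1-\theta z)^2}2-\alpha(2-z)=1-2\alpha-(\theta-\alpha)z+\frac{\theta^2z^2}2=\frac12\Big(\theta z-1+\frac\alpha\theta\Big)^2 .
\end{equation}
This proves \eqref{c4}. The difference of the two sides of \eqref{c3} is $1-2\alpha-(\theta-\alpha)z+\alpha z^2$. This is at least the quantity in \eqref{eq:square}, since $\alpha>\theta^2/2$.
\end{proofof}

\section*{Appendix C}
The hard instance is built at the point where the square in \eqref{eq:square} vanishes. Define
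\[
\sigma^*=1-\frac\alpha\theta=0.267\ldots,\qquad\beta=\frac{\sigma^*}\theta=0.406\ldots,\qquad\gamma=\frac{\beta(1-\sigma^*)e^\theta}2=0.287\ldots,
\]
and
\[
\kappa=1-\frac\beta2+\gamma,\qquad\Psi(\sigma)=\frac{1+(1-\sigma)^2}4+\gamma\big(1-e^{-\sigma/\beta}\big).
\]
The optimum will be at least about $\kappa k^2$. An efficient protocol will obtain at most about $\Psi(\sigma)k^2$ for some $\sigma\in[0,1]$.

\begin{claim}\label{cl:psi}
$\Psi(\sigma)\le\alpha\kappa$ for all $\sigma\in[0,1]$.
\end{claim}
\begin{proof}
Equation \eqref{eq:square} at $z=\beta$ gives $\Psi(\sigma^*)=\frac\alpha2(2-\beta)+\gamma\alpha=\alpha\kappa$. The derivative $\Psi'(\sigma)=-\frac{1-\sigma}2+\frac\gamma\beta e^{-\sigma/\beta}$ is strictly convex. It vanishes at $\sigma^*$, and $\Psi''(\sigma^*)=\frac12-\frac{1-\sigma^*}{2\beta}<0$. So $\Psi'$ is positive to the left of $\sigma^*$. To the right, it is negative at first and changes sign at most once. The maximum of $\Psi$ on $[0,1]$ is therefore at $\sigma^*$ or at $1$. Since $0.40<\beta<0.41$ and $0.28<\gamma<0.29$,
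\[
\Psi(1)\le0.25+0.29(1-e^{-2.5})<0.517<0.482\cdot1.075\le\alpha\kappa.\qedhere
\]
\end{proof}

We now describe the metric. Let $H$ be a graph on a set $V\subseteq U$ of $h$ vertices, and let $Q\subseteq U\setminus V$. Call the elements outside $V\cup Q$ \emph{ordinary}. The distance $d_Q$ between distinct elements is given by the following table.
\[
\begin{array}{c|ccc}
&\text{ordinary}&Q&V\\\hline
\text{ordinary}&1&1&1/2\\
Q&1&2&3/2\\
V&1/2&3/2&1\text{ on edges of }H,\ \ 1/2\text{ otherwise}
\end{array}
\]
This is a metric. All distances are at least $1/2$, so only the sides of length $3/2$ and $2$ need checking. They have one and two endpoints in $Q$, respectively, and every distance from an element of $Q$ is at least $1$.

The metrics $d_Q$ and $d_\varnothing$ differ only on pairs in $Q\times(Q\cup V)$. Run a compressing protocol on an instance with metric $d_\varnothing$, with $n$ large and $k\le n^c$. Call this the \emph{null run}. Independently, let $Q$ be a uniformly random subset of $U\setminus V$ of a prescribed size at most $k$. Let $\mathcal B$ be the event that, in the null run, some element of $Q$ belongs to $W$ or shares a machine with another element of $Q\cup V$. By a union bound,
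\begin{equation}\label{eq:bad}
\Pr[\mathcal B]\le\frac{k\,n^{1-c}}{n-h}+\frac{k(k+h)}{n^c}.
\end{equation}
Outside $\mathcal B$, every distance query of the null run has the same answer under $d_Q$.

\begin{proofof}{Theorem~\ref{thm:hard}(a).}
Take $g=0$, $V=\varnothing$ and $|Q|=k$. Outside $\mathcal B$, the run on $d_Q$ with the same partition and random choices equals the null run. Then $W\cap Q=\varnothing$, so $f(\OPT(W))=\binom k2=f(Q)/2$. By \eqref{eq:bad}, $\Pr[\mathcal B]\le\eps$ for large $n$. Averaging over $Q$ gives the required instance.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:hard}(b).}
Suppose that the protocol achieves $\alpha+\eps$ in expectation on every instance. Fix a rational $\eta$ with $0<\eta\le\min\{\eps/4,1/10\}$, and an integer $\lambda\ge3$ with $e^{-\lambda}\le\eta$. We solve the problem in Hypothesis~\ref{hyp} with $\delta=\eta^2/(4\lambda^2)$.

Let $(H,b)$ be an input, where $H$ has vertex set $V$ of size $h\ge b$. Inputs with bounded $b$ can be solved by enumeration, so we assume that $b$ is large. The notation $o(1)$ refers to $b\to\infty$. Let $k$ be an integer within $1$ of $b/\beta$, so that $b\le k\le3b$. Let $M$ be an integer within $1$ of $\gamma k^2$, and let $n=h^{\lceil3/c\rceil}$. Then $k\le n^c$, and \eqref{eq:bad} gives $\Pr[\mathcal B]=o(1)$.

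\emph{The test.} Let $p=1-1/b$ and
\[
g_0(S)=M\min\{1-\eta,\ 1-p^{|S\cap V|}\}.
\]
This function is non-negative, monotone and submodular, and it can be evaluated in polynomial time. Call a set $S$ \emph{revealing} if $|S\cap V|\le\lambda b$ and $S\cap V$ spans at least $\eta^2b^2/4$ edges of $H$. The test simulates the protocol on $(g_0,d_\varnothing)$, which is our null run. It accepts if the output, or any set on which $g_0$ is queried, is revealing. It runs in polynomial time.

Suppose that every $b$ vertices span at most $\delta\binom b2$ edges. By averaging over $b$-subsets, any set of at most $\lambda b$ vertices then spans at most $\delta\lambda^2b^2/2<\eta^2b^2/4$ edges. So the test never accepts. From now on, suppose that $H$ has a clique $K$ of size $b$. We show that the test accepts with probability at least $\eps/4$. A constant number of repetitions then contradicts Hypothesis~\ref{hyp}.

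\emph{A function that hides $K$.} Let $x_0=\lfloor\eta b\rfloor$. For integers $0\le x\le b$, let
\[
q(x)=\begin{cases}p^x&\text{if }x\le x_0,\\ p^{x_0}\big(1-\frac{x-x_0}b\big)&\text{if }x>x_0.\end{cases}
\]
Define
\[
g_K(S)=M\min\big\{1-\eta,\ 1-q(|S\cap K|)\,p^{|S\cap(V\setminus K)|}\big\}.
\]
The increments of $1-q(x)p^y$ in $x$ and in $y$ are $p^{\min\{x,x_0\}+y}/b$ and $q(x)p^y/b$. Both are non-negative and non-increasing in $x$ and in $y$. Truncation at a constant preserves monotone submodularity. Hence $g_K$ is non-negative, monotone and submodular. Since $q(b)\le x_0/b\le\eta$, we have $g_K(K)=(1-\eta)M$.

The functions $g_K$ and $g_0$ agree when $|S\cap K|\le\eta b$. By Bernoulli's inequality, $q(x)\le p^x$. So both functions equal $(1-\eta)M$ when $|S\cap V|\ge\lambda b$. Any set on which they differ therefore has fewer than $\lambda b$ vertices of $V$, of which more than $\eta b$ are in the clique. As $\eta b\ge2$, such a set is revealing.

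\emph{Comparing the two runs.} Let $Q$ be a uniformly random $(k-b)$-subset of $U\setminus V$, and let $f$ be the objective of the instance $(g_K,d_Q)$. Its optimum is at least
\[
f(Q\cup K)=(k-1)\Big(k-\frac b2\Big)+(1-\eta)M\ge(\kappa-\eta-o(1))k^2 .
\]
Run the protocol on this instance with the partition and random choices of the null run. Suppose that $\mathcal B$ does not occur and that the test does not accept. Then every query of the null run has the same answer in both instances, so the two runs coincide. Their common output $S$ avoids $Q$ and is not revealing. As $|S|\le\lambda b$, the set $S\cap V$ spans fewer than $\eta^2b^2/4$ edges. With $\sigma=|S\cap V|/k$, we get
\begin{align*}
D(S)&\le\Big(\frac{(1-\sigma)^2}2+\frac{\sigma(1-\sigma)}2+\frac{\sigma^2}4+\eta\Big)k^2=\Big(\frac{1+(1-\sigma)^2}4+\eta\Big)k^2,\\
g_K(S)&=g_0(S)\le M(1-p^{\sigma k})\le\big(\gamma(1-e^{-\sigma/\beta})+o(1)\big)k^2,
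\end{align*}
uniformly in $\sigma$. By Claim~\ref{cl:psi} and $\kappa>1$, for large $b$ the ratio of $f(S)$ to the optimum is at most
\[
\frac{\alpha\kappa+\eta+o(1)}{\kappa-\eta-o(1)}\le\alpha+2\eta\le\alpha+\frac\eps2 .
\]
The ratio is always at most $1$, and its expectation is at least $\alpha+\eps$ for every $Q$. Therefore
\[
\alpha+\eps\le\alpha+\frac\eps2+\Pr[\mathcal B]+\Pr[\text{the test accepts}].
\]
For large $b$, the test accepts with probability at least $\eps/4$.
\end{proofof}

\section*{Appendix D}
For the submodular term we follow \citet{BENW15}. For the diversity term we map each missing optimal element into the core-set of its machine, as \citet{AFZ} and \citet{GS} do. We choose the image with a bias towards early greedy choices. This lets a single inequality pay for both terms.

\begin{proofof}{Theorem~\ref{thm:sizek}.}
Let $A(T)=\AG(T,k,1)$. If $|T|\ge k$, let $s_1,\ldots,s_k$ be its elements in the order of selection, and define a distribution on them by $\nu_T(s_l)=(k-l)/\binom k2\le2/k$. For $u\in T\setminus A(T)$, let $\chi(T,u)=\sum_l\nu_T(s_l)\,d(u,s_l)$. For $u\in A(T)$, let $\chi(T,u)=0$.

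Let $u\in T\setminus A(T)$. In each of the $k$ steps, the score of $u$ is at most the score of the selected element. Adding these inequalities and using submodularity gives
\[
\frac k2\,g(u\mid A(T))+\sum_{l=1}^k(k-l)\,d(u,s_l)\le\frac12g(A(T))+D(A(T)).
\]
Equivalently,
\begin{equation}\label{eq:greedy}
g(u\mid A(T))+(k-1)\chi(T,u)\le\frac{g(A(T))+2D(A(T))}k .
\end{equation}

Let $O^-=\{o\in O: o\notin A(T^1\cup\{o\})\}$. For $o\in O^-$, consistent tie-breaking gives $A(T^1\cup\{o\})=S^1$. We have $g(O^-)\le g(S^1)+\sum_{o\in O^-}g(o\mid S^1)$. Together with \eqref{eq:greedy}, this yields
\begin{equation}\label{eq:ref}
g(O^-)+(k-1)\sum_{o\in O}\chi(T^1\cup\{o\},o)\le2f(S^1).
\end{equation}

Let $T(o)$ be the part that contains $o$. It has the same distribution as $T^1\cup\{o\}$. Hence $\Pr[o\in O^-]+\Pr[o\in W]=1$, and Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:gsplit}
g(O)\le\E[g(O^-)]+\E[g(O\cap W)].
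\end{equation}

Define a random map $\pi:O\to W$ as follows. If $o\in W$, let $\pi(o)=o$. Otherwise draw $\pi(o)$ from $\nu_{T(o)}$, independently for different $o$ given the partition. By the same equality of distributions,
\begin{equation}\label{eq:move}
\E[d(o,\pi(o))]=\E[\chi(T^1\cup\{o\},o)].
\end{equation}
Let $Z$ be the set of $o\in O\setminus W$ such that $\pi(o)=\pi(o')$ for some other $o'\in O$. Such a collision requires $o$ and $o'$ to be on the same machine. Given the partition and $\pi(o')$, it has probability at most $2/k$. So $\Pr[o\in Z]\le(k-1)\cdot\frac1m\cdot\frac2k\le\frac2m$.

The map $\pi$ is injective on $O\setminus Z$. Its image $Y=\pi(O\setminus Z)$ satisfies $O\cap W\subseteq Y\subseteq W$ and $|Y|\le k$. By the triangle inequality,
\begin{equation}\label{eq:Dsplit}
\Big(1-\frac4m\Big)D(O)\le\E[D(O\setminus Z)]\le\E[D(Y)]+(k-1)\sum_{o\in O}\E[d(o,\pi(o))].
\end{equation}
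Add \eqref{eq:gsplit} and \eqref{eq:Dsplit}, and then use \eqref{eq:move} and \eqref{eq:ref}. We obtain
\[
\Big(1-\frac4m\Big)f(O)\le2\,\E[f(S^1)]+\E[f(Y)]\le4\,\E[f(S)],
\]
where the last step uses \eqref{eq:borodin}. This proves the first bound, and it proves the second for $m\ge6$.

Finally, let $m\le5$ and $k\ge10$, and put $O^1=O\cap T^1$. If $|T^1|\ge k$, extend $O^1$ to a $k$-subset $Y'$ of $T^1$. Otherwise $O^1\subseteq W$, and we extend it to a $k$-subset $Y'$ of $W$. In both cases $2f(S)\ge f(Y')$ by \eqref{eq:borodin}. Lemma~\ref{lem:basic}(ii) gives $\E[g(Y')]\ge g(O)/m$. Lemma~\ref{lem:basic}(i) gives $D(Y')\ge\frac{k-1}{|O^1|-1}D(O^1)$ whenever $|O^1|\ge2$. Conditioned on a given pair lying in $O^1$, the number $|O^1|-2$ has distribution $\mathrm{Bin}(k-2,1/m)$. Therefore
\[
\E[D(Y')]\ge\frac{D(O)}{m^2}\,\E\Big[\frac{k-1}{1+\mathrm{Bin}(k-2,1/m)}\Big]=\frac{1-(1-1/m)^{k-1}}m\,D(O).
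\]
It follows that $\E[f(S)]\ge\frac{1-0.8^9}{10}f(O)\ge\frac1{12}f(O)$.
\end{proofof}

\end{document}
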